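# On the symmetries that admit a Kusuoka representation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kusuoka's theorem writes every law invariant coherent risk measure as a supremum of law invariant comonotonic ones. We determine when this remains true if law invariance is replaced by invariance under an arbitrary group of transformations that preserve null sets. Risk measures are coherent, are defined on $L_\infty$ and have the Fatou property. We show that the representation holds iff there is a sigma subalgebra with an invariant sigma finite measure such that invariance means the following: take the worst case given this subalgebra, and use only its distribution, conditionally on the invariant events. Thus the representation itself forces a reference measure to exist, and its building blocks are necessarily Average Value-at-Risk measures. For groups that preserve the given probability, the representation holds iff invariance is conditional law invariance, and iff the risk measures generated by one element of their dual set form a convex family.

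**Key Words:** coherent risk measures, Kusuoka representation, comonotonic risk measures, law invariance, transformation groups, invariant measures

## 1 Introduction

This paper proves a converse of Kusuoka's theorem [10]. We start from an arbitrary group of symmetries, assume that the conclusion of that theorem holds for it, and identify the resulting notion of invariance. We begin with the definitions and the known results.

Let $(\Omega,\mathcal F,P)$ be any probability space. Relations between events or random variables are understood up to null sets. In particular, $A\ne\emptyset$ means $P(A)>0$. The union of a family of events is its essential union, which is the union of a countable subfamily.

A function $\rho:L_\infty\to\mathbb R$ is a coherent risk measure (Artzner et al. [1]) if it is monotone, convex and positively homogeneous, and $\rho(Z+a)=\rho(Z)+a$ for $a\in\mathbb R$. It has the Fatou property if it is weakly* lower semicontinuous. In that case
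$$\rho(Z)=\sup_{\zeta\in\mathfrak A}\mathbb E[\zeta Z],\tag{1.1}$$
where the *dual set* $\mathfrak A$ is a closed convex set of densities in $L_1$ (see [6]).

- Unless stated otherwise, "risk measure" means a coherent risk measure on $L_\infty$ with the Fatou property.

Random variables $X,Y$ are comonotonic if $X=\phi(X+Y)$ and $Y=\psi(X+Y)$ for nondecreasing functions $\phi,\psi$ whose sum is the identity. A risk measure is *comonotonic* if it is additive on such pairs. By Schmeidler's theorem ([14], see also [6, Section 4.7]), the comonotonic risk measures are those given by
$$\rho(Z)=\int_0^\infty v(Z>t)\,dt,\qquad Z\ge0,\tag{1.2}$$
where the set function $v$ is monotone, continuous from below and submodular, with $v(\emptyset)=0$ and $v(\Omega)=1$. Submodularity means that $v(A\cup B)+v(A\cap B)\le v(A)+v(B)$.

On a standard nonatomic space, Kusuoka's theorem says that every law invariant risk measure is a supremum of law invariant comonotonic ones, and that the latter are integrals of Average Value-at-Risk measures. Shapiro [15] related this to the group of measure-preserving transformations, which Jouini, Schachermayer and Touzi [9] had used before. Working in $L_p$, $p<\infty$, he showed that a law invariant risk measure is comonotonic iff its dual set is generated by the orbit of one element, and that its mixing measure is then unique. His question about uniqueness of minimal representations was answered by Pichler and Shapiro [12].

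Other notions of invariance have been studied one at a time. For random vectors the comonotonic risk measures are replaced by maximal correlation measures (Rüschendorf [13], Ekeland, Galichon and Henry [5]). Shen, Van Oosten and Wang [16] treat partial law invariance. Beiglböck, Pesenti and Sylvestre [2] obtain nested representations from adapted law invariance together with time consistency. Liebrich [11] asks whether a law invariant functional determines its reference measure. All these works assume that a reference probability exists.

We do not assume this. Let $\mathfrak G$ be any group of bijections $g:\Omega\to\Omega$ such that $g$ and $g^{-1}$ are measurable and preserve null sets. A risk measure is *invariant* if $\rho(Z\circ g)=\rho(Z)$ for all $Z$ and all $g\in\mathfrak G$. We denote by $\mathcal I$ the sigma algebra of events $I$ with $gI=I$ for all $g$. The group is *ergodic* if $\mathcal I$ is trivial.

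**Definition 1.1** *The group $\mathfrak G$ has the* Kusuoka property *if every invariant risk measure is a supremum of invariant comonotonic risk measures.*

Our main result, Theorem 3.1, characterizes this property with no further assumption on the space or the group. From the property we construct a sigma algebra $\mathcal G$ and an invariant sigma finite measure $\lambda$ on it. The invariant risk measures turn out to be exactly those that depend only on the $\lambda$-distribution, conditional on $\mathcal I$, of the essential supremum of $Z$ given $\mathcal G$.

This yields a characterization of law invariance in which no probability is prescribed. Invariance under an ergodic group is law invariance with respect to some equivalent probability iff the group has the Kusuoka property and some invariant risk measure is strictly monotone (Corollary 3.1). It also follows that the property fails for the symmetries that express stationarity, exchangeability or preservation of a filtration (Example 2).

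The passage from $(\mathcal G,\lambda)$ to a representation is a version of the usual rearrangement argument. The new part is the construction of $(\mathcal G,\lambda)$ in Section 2.

The first step is to turn to single orbits. For nonnegative $\zeta\in L_1$ define
$$\rho_\zeta(Z):=\sup_{g\in\mathfrak G}\mathbb E[\zeta\,(Z\circ g)].\tag{1.3}$$
If $\zeta$ is a density, then $\rho_\zeta$ is an invariant risk measure. In the terminology of [15], its dual set is *generated by* $\zeta$. Every invariant risk measure satisfies
$$\rho=\sup_{\zeta\in\mathfrak A}\rho_\zeta,\tag{1.4}$$
and we have
$$|\rho_\zeta(Z)-\rho_\eta(Z)|\le\|\zeta-\eta\|_1\|Z\|_\infty.\tag{1.5}$$

**Proposition 1.1** *The group $\mathfrak G$ has the Kusuoka property iff $\rho_\zeta$ is comonotonic for every density $\zeta$.*

**Proof.** Sufficiency follows from (1.4). Conversely, let $\rho_\zeta=\sup_i\rho_i$, where the $\rho_i$ are invariant and comonotonic, with dual sets $\mathfrak A_i$. Since $\mathbb E[\zeta Z]\le\sup_i\rho_i(Z)$ for all $Z$, the separation theorem shows that $\zeta$ lies in the norm closed convex hull of $\cup_i\mathfrak A_i$.

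Given $\varepsilon>0$, choose a finite convex combination $\eta=\sum_i c_i\eta_i$, $\eta_i\in\mathfrak A_i$, with $\|\zeta-\eta\|_1\le\varepsilon$. Invariance of $\rho_i$ gives $\rho_{\eta_i}\le\rho_i$, and hence
$$\rho_\zeta(Z)-\varepsilon\|Z\|_\infty\le\rho_\eta(Z)\le\sum_ic_i\rho_i(Z)\le\rho_\zeta(Z).$$
Thus $\rho_\zeta$ is a pointwise limit of comonotonic risk measures, and so is comonotonic. ∎

## 2 A preliminary analysis

We first describe the object to be constructed. For an event $A$ let $[A]:=\cup_{g\in\mathfrak G}\,gA$ be the smallest invariant event containing it.

**Definition 2.1** *A* reference pair *$(\mathcal G,\lambda)$ consists of a sigma algebra $\mathcal G$, $\mathcal I\subset\mathcal G\subset\mathcal F$, and a sigma finite measure $\lambda$ on $\mathcal G$ with the same null sets as $P$, such that $gA\in\mathcal G$ and $\lambda(gA)=\lambda(A)$ for all $A\in\mathcal G$ and $g\in\mathfrak G$.*

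Given such a pair and $A\in\mathcal F$, let $\hat A:=\{P(A|\mathcal G)>0\}$ be the smallest event of $\mathcal G$ containing $A$, and put
$$\Lambda(A):=\mathbb E\Big[\mathbf 1_{\hat A}\,\frac{d\lambda}{dP}\,\Big|\,\mathcal I\Big].\tag{2.1}$$
This random variable takes values in $[0,\infty]$. For an ergodic group it is just the number $\lambda(\hat A)$. On $\mathcal G$ the mapping $\Lambda$ is countably additive, and $\mathbb E[\mathbf 1_I\Lambda(A)]=\lambda(A\cap I)$ for $I\in\mathcal I$. Together with $\widehat{gA}=g\hat A$, this implies that $\Lambda(gA)=\Lambda(A)$ for all $A\in\mathcal F$.

The next lemma is a classical exhaustion argument (cf. Hopf [8]).

**Lemma 2.1** *Let $(\mathcal G,\lambda)$ be a reference pair, and let $A,B\in\mathcal G$ satisfy $\lambda(A)<\infty$ and $\Lambda(A)\le\Lambda(B)$. Then there are a countable partition of $A$ into events $A_i\in\mathcal G$ and elements $g_i\in\mathfrak G$ such that the $g_iA_i$ are disjoint subsets of $B$. In particular, $B$ contains an event $D\in\mathcal G$ with $\Lambda(D)=\Lambda(A)$.*

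**Proof.** Take a maximal family of pairs $(A_i,g_i)$ such that the $A_i\in\mathcal G$ are disjoint nonempty subsets of $A$ and the $g_iA_i$ are disjoint subsets of $B$. This family is countable. Let $A'$ and $B'$ be the unused parts of $A$ and $B$. Since $\Lambda(A)$ is finite, $\Lambda(A')\le\Lambda(B')$. By maximality $[A']\cap B'=\emptyset$. Integrating over $[A']$ gives $\lambda(A')=0$. ∎

- In the rest of this section we assume that $\mathfrak G$ has the Kusuoka property.

For nonnegative $\zeta\in L_1$ write
$$\zeta(A):=\mathbb E[\zeta\mathbf 1_A],\qquad v_\zeta(A):=\rho_\zeta(\mathbf 1_A)=\sup_{g\in\mathfrak G}\zeta(gA).$$
Proposition 1.1 has the following two consequences.

(P1) The function $v_\zeta$ is invariant, monotone, continuous from below and submodular.

(P2) If $B_1\subset\dots\subset B_k$ and $\varepsilon>0$, then there is a single $g\in\mathfrak G$ such that $\zeta(gB_i)\ge v_\zeta(B_i)-\varepsilon$ for all $i$.

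To obtain (P2), note that $\sup_g\sum_i\zeta(gB_i)=\sum_iv_\zeta(B_i)$ by comonotonicity, while $\zeta(gB_i)\le v_\zeta(B_i)$ for each $i$.

**Definition 2.2** *We write $A\preceq B$ if $v_\zeta(A)\le v_\zeta(B)$ for all nonnegative $\zeta\in L_1$, and $A\approx B$ if $A\preceq B$ and $B\preceq A$. An event $U$ is* closed *if $X\supset U$ and $X\preceq U$ imply $X=U$.*

The relation $\preceq$ is transitive, it extends inclusion, and $gA\approx A$. If $A_n\uparrow A$ and $A_n\preceq B$ for all $n$, then $A\preceq B$. To prove $A\preceq B$ it suffices to show that $\zeta(A)\le v_\zeta(B)$ for all $\zeta$, because the measure $\zeta(g\,\cdot)$ has a density and defines the same function $v_\zeta$.

Closed events are modeled on the flats of a matroid. They will generate $\mathcal G$.

**Lemma 2.2** (i) *Every event $A$ is contained in a largest event $\bar A$ with $\bar A\preceq A$, and $\bar A$ is the smallest closed event containing $A$.* (ii) *Countable intersections of closed events, images of closed events under $\mathfrak G$, and invariant events are closed.* (iii) *If $U$ is closed, $g_n\in\mathfrak G$ and $P(U\setminus g_nU)\to0$, then $P(g_nU\setminus U)\to0$.*

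**Proof.** Suppose that $X,X'\supset A$ and $X,X'\preceq A$. By (P1),
$$v_\zeta(X\cup X')\le v_\zeta(X)+v_\zeta(X')-v_\zeta(X\cap X')\le v_\zeta(A).$$
So the family of such events is stable under finite unions, and by continuity from below under countable unions. It therefore has a largest element $\bar A$, which is clearly closed. If $U\supset A$ is closed, then
$$v_\zeta(U\cup\bar A)\le v_\zeta(U)+v_\zeta(\bar A)-v_\zeta(A)=v_\zeta(U),$$
and hence $\bar A\subset U$. This proves (i), and with it the assertion about intersections.

The assertion about images is immediate. If $I\in\mathcal I$ and $X\preceq I$, then the choice $\zeta:=\mathbf 1_{\Omega\setminus I}$ gives $P(X\setminus I)\le v_\zeta(I)=0$. This proves (ii).

For (iii), let $Y$ be a weak* cluster point of the sequence $\mathbf 1_{g_nU}$. Then $\mathbf 1_U\le Y\le1$, and lower semicontinuity gives $\rho_\zeta(Y)\le v_\zeta(U)$. Fix $t\in(0,1)$ and let $X:=\{Y\ge t\}\supset U$. Since $Y\ge(1-t)\mathbf 1_U+t\mathbf 1_X$, comonotonicity yields
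$$(1-t)v_\zeta(U)+t\,v_\zeta(X)\le v_\zeta(U).$$
Thus $X\preceq U$, and so $X=U$. As $t$ is arbitrary, $Y=\mathbf 1_U$. By weak* compactness $\mathbf 1_{g_nU}$ converges weakly* to $\mathbf 1_U$, and (iii) follows. ∎

The key step is that a part of an event can be moved while the rest stays in place, although $\mathfrak G$ need not contain any transformation that acts in this way.

**Lemma 2.3** *Let $U$ be closed, $T,T'\subset U$ and $S,S'\subset\Omega\setminus U$. If $T'\preceq T$ and $U\cup S'\preceq U\cup S$, then $T'\cup S'\preceq T\cup S$.*

**Proof.** Fix a nonnegative $\zeta\in L_1$ and put
$$\xi:=\zeta\mathbf 1_{T'},\qquad\eta:=\zeta\mathbf 1_{S'},\qquad\zeta_n:=\xi+n^{-1}\mathbf 1_U+n^{-2}\eta.$$
Let $g_n$ be given by (P2) for $\zeta_n$, the chain $T\subset U\subset U\cup S$ and $\varepsilon=n^{-3}$. We use the three members of the chain in turn.

First, $T'\preceq T$ implies $v_{\zeta_n}(T)\ge v_\xi(T)\ge\xi(T')=\zeta(T')$. Since $\|\zeta_n-\xi\|_1\to0$, it follows that
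$$\xi(g_nT)\to\zeta(T').\tag{2.2}$$

Second, $\zeta_n(g_nU)\ge\zeta_n(U)-n^{-3}$, and therefore
$$n^{-1}P(U\setminus g_nU)\le\zeta_n(U\setminus g_nU)\le\zeta_n(\Omega\setminus U)+n^{-3}=n^{-2}\eta(\Omega)+n^{-3}.$$
Hence $P(U\setminus g_nU)\to0$. Since $\eta$ vanishes on $U$, Lemma 2.2(iii) gives $\eta(g_nU)\to0$.

Third, $\zeta_n$ vanishes outside $U\cup S'$, and $U\cup S'\preceq U\cup S$. Thus $v_{\zeta_n}(U\cup S)=\zeta_n(\Omega)$, which gives
$$n^{-2}\eta\big(\Omega\setminus g_n(U\cup S)\big)\le n^{-3}.$$
Together with $\eta(g_nU)\to0$ this shows that
$$\eta(g_nS)\to\zeta(S').\tag{2.3}$$

Finally, $v_\zeta(T\cup S)\ge\xi(g_nT)+\eta(g_nS)$. By (2.2) and (2.3) the right hand side tends to $\zeta(T'\cup S')$. As $\zeta$ was arbitrary, the assertion follows. ∎

Let us call a closed event *proper* if it contains no nonempty invariant event.

**Proposition 2.1** *Let $U$ and $V$ be closed. Then:* (i) *$U\cup V$ is closed,* (ii) *if $S\cap U=\emptyset$, then $U\cap[\bar S\cap U]\subset\bar S$,* (iii) *if $V$ is proper, then $V\setminus U$ is closed.*

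**Proof.** Let $S:=V\setminus U$ and $S':=\overline{U\cup V}\setminus U$. Lemma 2.3 with $T=T'=\emptyset$ gives $S'\preceq S$. Since $S'\supset S$, we get $S'\subset\bar S\subset V$. This proves (i).

For (ii) put $T:=\bar S\cap U$ and $T':=U\cap gT$, where $g\in\mathfrak G$. Lemma 2.3 with $S'=S$ gives
$$T'\cup S\preceq T\cup S\preceq S.$$
So $T'\subset\bar S$, and it remains to take the union over $g$.

For (iii) put $S:=V\setminus U$, $V_1:=\bar S$ and $U_1:=V_1\cap U$. The events $V_1$ and $U_1$ are closed, $V_1\subset V$, and $V_1$ is the disjoint union of $S$ and $U_1$. We have to show that $U_1=\emptyset$. Suppose not. Since $V$ is proper, $[U_1]$ is not contained in $V_1$, and so there is $g\in\mathfrak G$ with
$$D:=gU_1\setminus V_1\ne\emptyset.$$

We claim that $\bar D\cap V_1=\emptyset$. Let $I:=[\bar D\cap V_1]$. Assertion (ii), applied to the closed event $V_1$ and to $D$, gives $V_1\cap I\subset\bar D\subset gU_1$. Hence $V_1\cap I\subset g(U_1\cap I)$, and so $V_1\cap I\preceq U_1\cap I$. The latter event is closed and is contained in the former, so the two are equal. That is, $S\cap I=\emptyset$. Since $\Omega\setminus I$ is closed, it follows that $V_1\cap I=\emptyset$. But $\bar D\cap V_1\subset I$, which proves the claim.

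By (i) the event $U_1\cup\bar D$ is closed, and by the claim it is disjoint from $S$. Also $D\preceq U_1$. Lemma 2.3 now yields
$$D\cup S\preceq U_1\cup S=\bar S\preceq S.$$
Thus $D\subset\bar S=V_1$, which contradicts the definition of $D$. ∎

We use the following theorem of Hajian and Ito [7]. Let $\mathfrak H$ be a group of bimeasurable, null set preserving bijections of a finite measure space. Suppose that no set of positive measure has infinitely many pairwise disjoint images under $\mathfrak H$. Then there is a finite $\mathfrak H$-invariant measure with the same null sets as the given one.

**Theorem 2.1** *Suppose that $\mathfrak G$ has the Kusuoka property, and let $\mathcal G$ be the sigma algebra generated by the closed events. Then:* (i) *there is a measure $\lambda$ such that $(\mathcal G,\lambda)$ is a reference pair,* (ii) *if $A,B\in\mathcal F$ and $\Lambda(A)\le\Lambda(B)$, then $A\preceq B$,* (iii) *if all events are closed, then $\lambda$ can be taken finite.*

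**Proof.** By Lemma 2.2(ii), $\mathcal G$ contains $\mathcal I$ and is preserved by $\mathfrak G$. Let $\mathcal R$ be the family of those $V\in\mathcal G$ all of whose $\mathcal G$-measurable subsets are closed. It is stable under $\mathfrak G$, under passing to $\mathcal G$-measurable subsets and, by Proposition 2.1(i), under finite unions.

*Step 1: there are $V_n\in\mathcal R$ with $V_n\uparrow\Omega$.* Let $V$ be a proper closed event. By Lemma 2.2(ii) and Proposition 2.1(iii), the events $X$ for which $X\cap V$ is closed form a sigma algebra that contains all closed events. Hence $V\in\mathcal R$.

Let $J$ be the complement of the union of all proper closed events. It is invariant. Suppose that $U\subset J$ is closed, and let $I$ be the largest invariant subset of $U$. Then $U\setminus I$ is a proper closed subset of $J$, so it is empty. Thus the closed subsets of $J$ are exactly its invariant subsets, and hence $J\in\mathcal R$. The union of $\mathcal R$ is therefore $\Omega$, and the assertion follows.

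*Step 2: exchange of pieces.* Suppose that $A_1,\dots,A_n,B_1,\dots,B_n\in\mathcal R$ and $S\in\mathcal F$ are pairwise disjoint, and that $A_i\approx B_i$ for all $i$. Then
$$S\cup A_1\cup\dots\cup A_n\approx S\cup B_1\cup\dots\cup B_n.\tag{2.4}$$
Indeed, Lemma 2.3 with $U:=A_i\cup B_i$ lets us replace $A_i$ by $B_i$, one index at a time. Property (2.4) is a form of de Finetti's additivity axiom for qualitative probabilities.

*Step 3: an invariant measure on $V\in\mathcal R$.* Suppose that $A\in\mathcal G$ and $gA$ are disjoint subsets of $V$. Define a bijection $\tau$ of $V$ to be $g$ on $A$, $g^{-1}$ on $gA$, and the identity elsewhere. (We first remove a null set from $A$, so that the disjointness and the inclusions hold exactly.) Let $\mathfrak H$ be the group generated by all such $\tau$, acting on the $\mathcal G$-measurable subsets of $V$.

Let $B$ be such a subset, and split $B\setminus\tau B$ into $X_1\subset A$ and $X_2\subset gA$. Then $\tau B\setminus B$ is the disjoint union of $gX_1$ and $g^{-1}X_2$. By (2.4), $\tau B\approx B$. Consequently $hB\approx B$ for all $h\in\mathfrak H$.

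Now let $W_0,W_1,\dots$ be pairwise disjoint images of one event under $\mathfrak H$, and put $X:=\cup_{n\ge1}W_n$. Since $W_0\approx W_{n+1}$, property (2.4) gives
$$W_0\cup\dots\cup W_n\approx W_1\cup\dots\cup W_{n+1}\subset X.$$
Letting $n\to\infty$ we obtain $W_0\cup X\preceq X$. But $X$ is closed, because $V\in\mathcal R$, and hence $W_0=\emptyset$. By the theorem of Hajian and Ito, there is a finite $\mathfrak H$-invariant measure $\nu$, equivalent to $P$, on the $\mathcal G$-measurable subsets of $V$.

This measure satisfies
$$\nu(gA)=\nu(A)\quad\text{whenever }A\in\mathcal G,\ g\in\mathfrak G,\ A\cup gA\subset V.\tag{2.5}$$
To see this, take a maximal disjoint family of nonempty $\mathcal G$-measurable $A_i\subset A$ with $A_i\cap gA_i=\emptyset$, and let $R:=A\setminus\cup_iA_i$. Then $\nu(gA_i)=\nu(A_i)$. Each of the events $R\setminus gR$ and $R\setminus g^{-1}R$ is disjoint from its image under $g$, so both are empty by maximality. Hence $gR=R$, and (2.5) follows. If all events are closed, we can take $V=\Omega$ and $\lambda:=\nu$, which proves (iii).

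*Step 4: extension of the measure.* Partition $[V]$ into countably many events $C_n\in\mathcal G$ such that $g_nC_n\subset V$ for some $g_n\in\mathfrak G$, and define
$$\lambda_V(A):=\sum_n\nu\big(g_n(A\cap C_n)\big),\qquad A\in\mathcal G.$$
This measure is sigma finite, and on $[V]$ it is equivalent to $P$. For $g\in\mathfrak G$ put $A_{kn}:=A\cap C_k\cap g^{-1}C_n$. By (2.5),
$$\lambda_V(gA)=\sum_{k,n}\nu(g_ngA_{kn})=\sum_{k,n}\nu(g_kA_{kn})=\lambda_V(A).$$
With $V_n$ from Step 1 and $V_0:=\emptyset$, let $\lambda$ be equal to $\lambda_{V_n}$ on the invariant event $[V_n]\setminus[V_{n-1}]$. This proves (i).

*Step 5: comparison of events.* For every $A\in\mathcal F$ we have $A\subset\hat A\subset\bar A$, and so $A\approx\hat A$. Thus in (ii) we may assume that $A,B\in\mathcal G$. By Step 1 and continuity from below we may also assume that $A\in\mathcal R$ and $\lambda(A)<\infty$.

Then $\Lambda(A\setminus B)\le\Lambda(B\setminus A)$. Lemma 2.1 partitions $A\setminus B$ into events $A_i$ that have disjoint images $g_iA_i\subset B\setminus A$. By (2.4),
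$$(A\cap B)\cup A_1\cup\dots\cup A_n\approx(A\cap B)\cup g_1A_1\cup\dots\cup g_nA_n\subset B.$$
Letting $n\to\infty$ we obtain $A\preceq B$. ∎

## 3 Invariant AV@R representations

We now drop the assumption that $\mathfrak G$ has the Kusuoka property. Let $(\mathcal G,\lambda)$ be a reference pair. We call $t\mapsto\Lambda(Z>t)$ the *tail function* of $Z\in L_\infty$. Let $\hat Z$ be the smallest $\mathcal G$-measurable majorant of $Z$, that is, the worst case of $Z$ given $\mathcal G$. Then $\widehat{\{Z>t\}}=\{\hat Z>t\}$. So the tail function records the upper tails of $\hat Z$ under $\lambda$, conditionally on $\mathcal I$.

By a *tail size* we mean a nonzero $\mathcal I$-measurable $\beta\in L_1$ with $0\le\beta\le\Lambda(\Omega)$. The corresponding Average Value-at-Risk is
$$\mathsf A_\beta(Z):=\frac1{\mathbb E[\beta]}\int_0^\infty\mathbb E\big[\min\{\beta,\Lambda(Z>t)\}\big]\,dt,\qquad Z\ge0,\tag{3.1}$$
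extended to $L_\infty$ by translation. The operation $A\mapsto\hat A$ commutes with countable unions. Hence $\Lambda$ is monotone, submodular and continuous from below on $\mathcal F$, and so is $\min\{\beta,\Lambda(\cdot)\}$. By (1.2), $\mathsf A_\beta$ and all integrals $\int\mathsf A_\beta\,d\mu(\beta)$ with respect to probability measures $\mu$ are invariant comonotonic risk measures.

For an ergodic group $\beta$ is a number, and (3.1) takes the familiar form
$$\mathsf A_\beta(Z)=\inf_{t\in\mathbb R}\Big\{t+\beta^{-1}\int[\hat Z-t]_+\,d\lambda\Big\}.\tag{3.2}$$
If moreover $\lambda$ is a probability measure, this is $\mathsf{AV@R}_{1-\beta}(\hat Z)$ computed under $\lambda$.

**Theorem 3.1** *Let $\mathfrak G$ be a group of bimeasurable, null set preserving bijections of a probability space. The following conditions are equivalent:*

(i) *$\mathfrak G$ has the Kusuoka property;*

(ii) *$\rho_\zeta$ is comonotonic for every density $\zeta$;*

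(iii) *there is a reference pair $(\mathcal G,\lambda)$ such that a risk measure $\rho$ is invariant iff $\rho(Z)$ depends only on the tail function of $Z$.*

*In that case $\mathcal G$ is unique, and $\lambda$ is unique up to a positive $\mathcal I$-measurable density. The invariant risk measures are then exactly the functionals*
$$\rho(Z)=\sup_{\mu\in\mathfrak M}\int\mathsf A_\beta(Z)\,d\mu(\beta),\tag{3.3}$$
*where $\mathfrak M$ is a nonempty set of Borel probability measures on the set of tail sizes.*

The proof requires a substitute for monotone rearrangement. We call a family of events of $\mathcal G$ *aligned* if its members have finite measure $\lambda$ and any two of them satisfy $\Lambda(A\cap B)=\min\{\Lambda(A),\Lambda(B)\}$. In an aligned family, $A$ is contained in $B$ on the invariant event $\{\Lambda(A)\le\Lambda(B)\}$.

**Lemma 3.1** *Let $(\mathcal G,\lambda)$ be a reference pair, let $A_1,\dots,A_k$ be aligned, and let $B\in\mathcal G$ have finite measure. Then there is $B'\in\mathcal G$ such that $\Lambda(B')=\Lambda(B)$ and $A_1,\dots,A_k,B'$ are aligned.*

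**Proof.** Partition $\Omega$ into finitely many invariant events on each of which the order of $\Lambda(A_1),\dots,\Lambda(A_k),\Lambda(B)$ is fixed. It suffices to construct $B'$ within one of them. There, after renumbering,
$$A_0:=\emptyset\subset A_1\subset\dots\subset A_k\subset A_{k+1}:=A_k\cup B,$$
and $\Lambda(A_i)\le\Lambda(B)\le\Lambda(A_{i+1})$ for some $i$. By Lemma 2.1, $B$ contains an event $C\in\mathcal G$ with $\Lambda(C)=\Lambda(A_i)$. By the same lemma, $A_{i+1}\setminus A_i$ contains an event $D\in\mathcal G$ with $\Lambda(D)=\Lambda(B\setminus C)$. Take $B':=A_i\cup D$. ∎

**Proof of Theorem 3.1.** Conditions (i) and (ii) are equivalent by Proposition 1.1.

Suppose that they hold, and take the pair constructed in Theorem 2.1. If $Z$ and $Z'$ have the same tail function, then $\{Z>t\}\approx\{Z'>t\}$ for all $t$. By (1.2), applied after adding a constant, $\rho_\zeta(Z)=\rho_\zeta(Z')$ for all $\zeta$. By (1.4), $\rho(Z)=\rho(Z')$ for every invariant $\rho$. Conversely, $Z$ and $Z\circ g$ always have the same tail function. Thus (iii) holds.

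Now suppose that (iii) holds for some reference pair. Fix a density $\zeta$ and let
$$h:=\mathbb E[\zeta|\mathcal G]\Big/\frac{d\lambda}{dP},\qquad\Phi(H,Z):=\int_0^\infty\mathbb E\big[\min\{\Lambda(H),\Lambda(Z>t)\}\big]\,dt.$$
We show that
$$\rho_\zeta(Z)=\int_0^\infty\Phi(\{h>s\},Z)\,ds,\qquad Z\ge0.\tag{3.4}$$
For any event $B$ we have
$$\zeta(B)\le\zeta(\hat B)=\int_0^\infty\lambda\big(\{h>s\}\cap\hat B\big)\,ds\le\int_0^\infty\mathbb E\big[\min\{\Lambda(h>s),\Lambda(B)\}\big]\,ds.$$
Taking $B:=\{Z\circ g>t\}$ and integrating in $t$ gives the inequality "$\le$" in (3.4).

For the opposite inequality, let $H_1,\dots,H_k$ be aligned and let $a_j\ge0$ satisfy $\sum_ja_j\mathbf 1_{H_j}\le h$. We claim that
$$\rho_\zeta(Z)\ge\sum_ja_j\Phi(H_j,Z),\qquad Z\ge0.\tag{3.5}$$
Fix $\delta>0$ and $V\in\mathcal G$ with $\lambda(V)<\infty$. For $i\ge1$ put $B_i:=\{Z>i\delta\}$ and $C_i:=\hat B_i\cap V$. Only finitely many of these events are nonempty. By repeated use of Lemma 3.1, there are events $C_i'$ with $\Lambda(C_i')=\Lambda(C_i)$ which together with the $H_j$ form an aligned family. The $C'_i$ decrease with $i$, as the $C_i$ do. Condition (iii) and monotonicity give
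$$\rho_\zeta(Z)\ge\rho_\zeta\Big(\delta\sum_i\mathbf 1_{B_i}\Big)=\rho_\zeta\Big(\delta\sum_i\mathbf 1_{\hat B_i}\Big)\ge\rho_\zeta\Big(\delta\sum_i\mathbf 1_{C_i}\Big)=\rho_\zeta\Big(\delta\sum_i\mathbf 1_{C'_i}\Big).$$
The last term is at least
$$\delta\sum_i\int_{C'_i}h\,d\lambda\ge\delta\sum_{i,j}a_j\lambda(H_j\cap C_i')=\delta\sum_{i,j}a_j\,\mathbb E\big[\min\{\Lambda(H_j),\Lambda(C_i)\}\big].$$
Letting $V\uparrow\Omega$ and then $\delta\downarrow0$, we obtain (3.5). Now take $H_j:=\{h>j/n\}$ and $a_j:=1/n$ for $j=1,\dots,n^2$, and let $n\to\infty$. This proves (3.4).

Formula (3.4) can be written as
$$\rho_\zeta=\int_0^\infty\mathsf A_{\beta_s}\,\mathbb E[\beta_s]\,ds,\qquad\beta_s:=\Lambda(h>s),\tag{3.6}$$
where the values of $s$ with $\beta_s=0$ are omitted. Here $\int_0^\infty\mathbb E[\beta_s]\,ds=\int h\,d\lambda=1$. Hence $\rho_\zeta$ is comonotonic, which is (ii). By (1.4), every invariant risk measure has the form (3.3). Conversely, every functional (3.3) is an invariant risk measure, being a supremum of such measures.

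It remains to prove uniqueness. Let $(\mathcal G,\lambda)$ be any pair as in (iii). Then $B\approx\hat B$ for all $B$, so every closed event belongs to $\mathcal G$. Conversely, let $A\in\mathcal G$ have finite measure, and let $X$ strictly contain $A$. Choose $A'\in\mathcal G$ with $A\subset A'\subset\hat X$ and $\lambda(A)<\lambda(A')<\infty$. For $\zeta:=\mathbf 1_{A'}\,d\lambda/dP$ we have
$$v_\zeta(A)\le\lambda(A)<\lambda(A')\le v_\zeta(\hat X)=v_\zeta(X).$$
So $A$ is closed. Thus $\mathcal G$ is the sigma algebra generated by the closed events, which depends only on $\mathfrak G$. Finally, the density of one invariant sigma finite measure with respect to an equivalent invariant one is an invariant function. ∎

The worst case operation and the infinite measures disappear as soon as one invariant risk measure is *strictly monotone*, which means that $Z\ge Z'$ and $Z\ne Z'$ imply $\rho(Z)>\rho(Z')$.

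**Corollary 3.1** *The following conditions are equivalent:* (i) *$\mathfrak G$ has the Kusuoka property and some invariant risk measure is strictly monotone,* (ii) *there is a probability measure $Q$, equivalent to $P$, such that a risk measure is invariant iff it depends only on the conditional distribution given $\mathcal I$ under $Q$. For an ergodic group, condition* (ii) *says that invariance is law invariance with respect to $Q$.*

**Proof.** Suppose that (i) holds, and let $\rho$ be invariant and strictly monotone. If $X\preceq U$, then $\rho(\mathbf 1_X)\le\rho(\mathbf 1_U)$ by (1.4). Hence all events are closed. By Theorem 2.1(iii) we can take $\mathcal G=\mathcal F$ and a probability measure $\lambda=Q$. The tail function is then $Q(Z>t\,|\,\mathcal I)$ multiplied by a fixed positive random variable, and (ii) follows.

Conversely, under (ii) the expectation with respect to $Q$ is a strictly monotone invariant risk measure. So $\mathfrak G$ preserves $Q$, and Theorem 3.1(iii) holds with the pair $(\mathcal F,Q)$. ∎

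One might hope to keep a representation for other symmetries by giving up comonotonicity. In [15] the risk measures generated by one element are exactly the integrals of a fixed family of building blocks. Any statement of that kind, whatever the blocks are, implies that these risk measures form a convex set. For measure-preserving groups even this is enough to force the classical situation. A finite dimensional relative of the next result is the description of finite reflection groups by cone orderings (Eaton and Perlman [4], Steerneman [17]).

**Theorem 3.2** *Suppose that $\mathfrak G$ preserves $P$. The following conditions are equivalent:* (i) *$\mathfrak G$ has the Kusuoka property,* (ii) *a risk measure is invariant iff it depends only on the conditional distribution given $\mathcal I$ under $P$,* (iii) *the set of risk measures $\rho_\zeta$, where $\zeta$ ranges over all densities, is convex.*

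**Proof.** The expectation is invariant and strictly monotone, and any equivalent invariant probability $Q$ has an $\mathcal I$-measurable density. Such a $Q$ has the same conditional distributions given $\mathcal I$ as $P$. Hence (i) and (ii) are equivalent by Corollary 3.1.

Suppose that (ii) holds, so that we can use the reference pair $(\mathcal F,P)$. Let $\zeta,\eta$ be densities and $c\in[0,1]$. Applying Lemma 3.1 successively, we obtain an aligned family of events $H_s,K_s$, indexed by the positive rationals, with
$$\Lambda(H_s)=\Lambda(\zeta>s),\qquad\Lambda(K_s)=\Lambda(\eta>s).$$
Both $H_s$ and $K_s$ decrease with $s$. Hence $\zeta':=\sup_s s\mathbf 1_{H_s}$ and $\eta':=\sup_s s\mathbf 1_{K_s}$ have the same conditional distributions as $\zeta$ and $\eta$. By (3.4), $\rho_{\zeta'}=\rho_\zeta$ and $\rho_{\eta'}=\rho_\eta$. The density $\xi:=c\zeta'+(1-c)\eta'$ therefore satisfies $\rho_\xi\le c\rho_\zeta+(1-c)\rho_\eta$. On the other hand,
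$$\xi\ge n^{-1}\sum_{j=1}^{n^2}\big(c\mathbf 1_{H_{j/n}}+(1-c)\mathbf 1_{K_{j/n}}\big).$$
Applying (3.5) and letting $n\to\infty$ gives the opposite inequality. This proves (iii).

Finally, suppose that (iii) holds. By Proposition 1.1 and (1.5), it suffices to show that $\rho_\zeta$ is comonotonic for every bounded density $\zeta$. Let $X=\phi(Z)$ and $Y=\psi(Z)$ be comonotonic, where $Z=X+Y$. After adding constants and scaling, we may assume that $Z$ is a density. The functions $\phi,\psi$ are nondecreasing and sum to the identity, so they are Lipschitz continuous. For $c\in(0,1)$ choose a density $\xi$ such that
$$\rho_\xi=c\rho_\zeta+(1-c)\rho_Z.\tag{3.7}$$
Evaluating (3.7) at indicator functions shows that $\xi$ is bounded.

The Hardy–Littlewood inequality gives $\rho_\xi(f(\xi))=\mathbb E[\xi f(\xi)]$ for every nondecreasing $f$. Thus $\rho_\xi$ is additive on the pair $\phi(\xi),\psi(\xi)$. Both terms on the right of (3.7) are subadditive, so each of them is additive on this pair. In particular,
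$$\rho_\zeta(\phi(\xi))+\rho_\zeta(\psi(\xi))=\rho_\zeta(\xi).\tag{3.8}$$
Next, (3.7) and the Cauchy–Schwarz inequality give
$$\|\xi\|_2^2=\rho_\xi(\xi)\le\big(c\|\zeta\|_2+(1-c)\|Z\|_2\big)\|\xi\|_2,\qquad\rho_\xi(Z)\ge(1-c)\|Z\|_2^2.$$
It follows that
$$\inf_{g\in\mathfrak G}\|\xi-Z\circ g\|_2^2=\|\xi\|_2^2+\|Z\|_2^2-2\rho_\xi(Z)\to0\quad\text{as }c\downarrow0.$$
The functional $\rho_\zeta$ is invariant and is Lipschitz continuous in the $L_2$ norm. Passing to the limit in (3.8), we obtain $\rho_\zeta(X)+\rho_\zeta(Y)=\rho_\zeta(Z)$. ∎

**Remark 3.1** For groups preserving $P$, the necessity of Theorem 3.2(ii) carries over to the setting of [15]. Let $p\in[1,\infty)$, and suppose that every invariant real valued coherent risk measure on $L_p$ is a supremum of comonotonic ones of the same class. Restrictions of such risk measures to $L_\infty$ have the Fatou property. So the proof of Proposition 1.1 applies to every bounded density $\zeta$, and (1.5) extends its conclusion to all densities.

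The following example shows that $\mathcal G$ can lie strictly between $\mathcal I$ and $\mathcal F$.

**Example 1** Let $\Omega:=[0,1]\times\mathbb R$, with the product of the uniform and the standard normal distribution. Let $\mathfrak G$ consist of the mappings
$$(x,y)\mapsto(Tx,\,ay+b(x)),$$
where $T$ is a measure-preserving bijection of $[0,1]$, $a>0$ and $b$ is measurable. Thus $x$ has a known distribution, while $y$ has no preferred origin or scale. The group is ergodic. Let $\mathcal G$ be generated by $x$, and let $\lambda$ be the restriction of $P$ to $\mathcal G$.

Given $Z$ and $\varepsilon>0$, use measurable selection to choose, for almost every $x$, a Lebesgue point $b(x)$ of $Z(x,\cdot)$ with $Z(x,b(x))>\hat Z(x)-\varepsilon$. The functions $Z(x,y/n+b(x))$ converge to $Z(x,b(x))$ boundedly in probability. By the Fatou property and monotonicity, every invariant $\rho$ satisfies $\rho(Z)=\rho(\hat Z)$. On functions of $x$, invariance under all $T$ is law invariance (cf. [9]).

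Hence Theorem 3.1(iii) holds. The invariant risk measures are the suprema of integrals of
$$\mathsf{AV@R}_\alpha\big(\operatorname{ess\,sup}_yZ(x,y)\big).$$
The set function $\lambda(\hat A)$ of this example is an upper probability in the sense of Dempster [3]. ∎

**Example 2** Each of the following groups preserves $P$. By Theorem 3.2, to refute the Kusuoka property it suffices to exhibit one invariant risk measure that is not determined by the conditional distribution given $\mathcal I$.

(a) *Two stages of information.* Let $\Omega:=[0,1]^2$ with the uniform distribution. Let $\mathfrak G$ consist of the measure-preserving bijections that also preserve the sigma algebra generated by the first coordinate $x$. This group is ergodic. The invariant risk measure $\operatorname{ess\,sup}\mathbb E[Z|x]$ takes the values $1$ and $1/2$ at the indicators of $\{x<1/2\}$ and $\{y<1/2\}$. So the Kusuoka property fails. This complements the nested representation that [2] obtains for time consistent risk measures.

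(b) *Stationarity and exchangeability.* Let $\Omega:=[0,1]^{\mathbb Z}$ with independent uniform coordinates $\omega_n$. Let $\mathfrak G$ be either the group of shifts or the group of finite permutations of the coordinates. Both are ergodic. The invariant risk measure $\sup_n\operatorname{ess\,sup}\mathbb E[Z|\omega_n]$ takes the values $1$ and $1/2$ at the uniformly distributed variables $\omega_1$ and $\omega_1+\omega_2\pmod 1$. Again the Kusuoka property fails.

(c) *Random vectors.* Let $\Omega:=[0,1]\times\{1,\dots,d\}$, $d\ge2$, with the uniform distribution, so that $Z$ is a random vector $(Z_1,\dots,Z_d)$. Let $\mathfrak G$ act by measure-preserving bijections of the first coordinate. The conditional distribution given $\mathcal I$ consists of the marginals of the vector, and these do not determine the invariant risk measure $\mathbb E[\max_iZ_i]$. Hence the Kusuoka property fails. By Theorem 3.2(iii), the maximal correlation measures $\rho_\zeta$ of [5, 13] are not stable under mixtures. ∎

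The Fatou property was used in Proposition 1.1 and again in the construction of $\mathcal G$. We do not know whether Theorem 3.1 has a counterpart, with a finitely additive reference measure, for risk measures that lack this property.
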